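# Reach-avoid games for damped double integrator players with a weaker defender

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a planar reach-avoid game with a point target. Both players are double integrators with the same damping, the defender has the smaller acceleration bound, and capture at the target counts for the defender. We show that reaching times do not decide this game, since the attacker may win by a feint although the defender can match each of its arrival times. We solve the game of kind when each initial velocity lies along the line joining that player to the target. The defender then wins if and only if it can match every arrival time of the attacker and can come to rest at the target no later than the attacker can. For arbitrary initial velocities, with the target off the boundary of the attacker's multiple reachable region, we give necessary and sufficient conditions that differ by a factor of three in the defender's acceleration. We also find the exact barrier on an open set of states. Finally, a family of Apollonius circles characterizes the states from which the defender wins for all acceleration bounds of a given ratio.

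## 1 Introduction

In a reach-avoid game, an attacker tries to get to a target and a defender tries to intercept it. The basic problem is the game of kind, which asks who wins from a given initial state.

For simple motion, the answer is usually read from a dominance region, following Isaacs [2]. Dorothy et al. [3] showed that a faster pursuer can force capture arbitrarily close to the initial Apollonius disk. Huang et al. [4] showed that, among obstacles, a pursuer without foresight may fail to confine the evader to its dominance region.

For players with inertia, isochrones take over this role. They have been used for target defense with double integrators [5] and for pursuit with damped double integrators [6]. Parallel pursuit has been applied to an inertial lifeline game [7]. The closest work is that of Lyu et al. [1], who considered a point target and a stronger defender. They found that a damped double integrator has up to three reaching times at a point, and that the point is inaccessible between the last two. From these times they constructed dominance regions and strategies satisfying a necessary condition for optimality. For a slower guard with aerodynamic dynamics, Israeli et al. [8] computed solutions of a flyby distance game numerically.

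This paper asks whether the defender in [1] needs to be stronger, and whether reaching times decide the game when it is not. With simple motion, even a slow defender wins by arriving first and waiting. With inertia, arriving first and being able to wait are different requirements. We know of no earlier exact winning condition for a weaker defender with these dynamics.

Our contributions are the following. (1) We introduce the parking time and prove that, together with the reaching times, it decides the game for radial initial states. The players may approach from different directions and maneuver freely in the plane. (2) For other initial states, with the target off the boundary of the attacker's multiple reachable region, we give an arrival-speed test that is accurate to a factor of three. We also determine the barrier exactly on an open set. (3) We characterize all initial states from which the defender wins at every acceleration level with a given ratio. The complete barrier for nonradial states is not determined here.

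Section 2 formulates the game and Section 3 derives the winning conditions. Section 4 gives a numerical example, and Section 5 concludes.

## 2 Problem Formulation

An attacker (A) and a defender (D) move in the plane according to

$$
\dot{\mathbf x}_i=\mathbf v_i,\qquad \dot{\mathbf v}_i=-\mu\mathbf v_i+\mathbf u_i,\qquad i\in\{A,D\}, \tag{1}
$$

where $\mu>0$. The controls are measurable, with $\|\mathbf u_A\|\le a$ and $\|\mathbf u_D\|\le b$. Unless stated otherwise, $0<b<a$. The target is the origin, and $\mathbf x_{A0}\notin\{0,\mathbf x_{D0}\}$.

The attacker wins a play if there is a time $t$ such that $\mathbf x_A(t)=0$ and $\mathbf x_A\ne\mathbf x_D$ on $[0,t]$. The defender wins all other plays, including those with capture at the target.

The defender uses nonanticipative strategies: its control up to time $t$ depends only on the attacker's control up to time $t$. The attacker's strategies have finitely many stages. In each stage it applies a control function chosen from past observations, until a prescribed time or until the separation falls to a prescribed value. Any two such strategies generate a play, stage by stage.

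**Definition 1 (Winning).** The *defender wins* if it has a strategy that wins every play. The *attacker wins* if, for some $d>0$, it has a strategy that reaches the target against every defender control while keeping $\|\mathbf x_A-\mathbf x_D\|\ge d$.

The two outcomes are mutually exclusive. Both persist under a sufficiently small positive capture radius, in which case a winning defender intercepts any arriving attacker strictly before the target.

We normalize each player by its own acceleration bound:

$$
x=\mathbf x_A/a,\quad \alpha=\mathbf u_A/a,\qquad y=\mathbf x_D/b,\quad \beta=\mathbf u_D/b .
$$

The normalized initial states are $\xi=(x(0),\dot x(0))$ and $\eta=(y(0),\dot y(0))$. Both $x$ and $y$ obey

$$
\ddot z+\mu\dot z=u,\qquad \|u\|\le1. \tag{2}
$$

Replacing $\eta$ by $C\eta$ amounts to giving the defender the bound $b/C$.

## 3 Winning Conditions for a Weaker Defender

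We first collect the properties of a single player. We then construct the attacker's feint and the defender's strategies.

### 3.1 Arrival Set and Parking Time

Put

$$
k(t)=\frac{1-e^{-\mu t}}{\mu},\qquad \rho(t)=\frac{t-k(t)}{\mu}.
$$

For a state $\zeta=(z_0,v_0)$, let $c_\zeta(t)=z_0+k(t)v_0$. The solution of (2) is

$$
z(t)=c_\zeta(t)+\int_0^t k(t-s)u(s)\,ds. \tag{3}
$$

The positions reachable at time $t$ thus form the disk with center $c_\zeta(t)$ and radius $\rho(t)$, whose boundary is the isochrone [1, Lemma 1]. A point of the isochrone is reached only by a constant unit control. The set of states reachable at a given time is compact.

With $k$ as the independent variable, (2) becomes

$$
\frac{d^2z}{dk^2}=e^{2\mu t}u. \tag{4}
$$

In particular, $\rho$ is strictly convex in $k$, $\rho\ge k^2/2$, and $\rho/k$ increases from $0$ to $\infty$.

**Definition 2 (Arrival Set, Parking Time).** The arrival set of $\zeta$ is

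$$
\mathcal T(\zeta)=\{t\ge0:\ \|c_\zeta(t)\|\le\rho(t)\}.
$$

The subset on which the inequality is strict is denoted by $\mathcal T^\circ(\zeta)$. A control *parks* $\zeta$ if it brings the player to the target with zero velocity. The parking time $p(\zeta)$ is the least time at which this is possible.

The reaching times of [1] are the times at which $\|c_\zeta\|=\rho$. The multiple reachable region (MRR) consists of the target locations for which there is more than one. A parked player can stay at the target, so $[p(\zeta),\infty)\subseteq\mathcal T(\zeta)$.

**Lemma 1.** *Suppose that a control parks $\zeta$ at time $P$ and has norm at most $\lambda<1$ on some interval $(P-2\theta,P)$. Then $p<P$ at $\zeta$ and at all nearby states.*

*Proof.* Apply the same control to a nearby state up to time $P-\varepsilon$, with $\varepsilon<\theta$ small. The resulting state is close to zero. Since (2) is controllable, a small correction supported on $(P-2\theta,P-\theta)$ cancels it. The corrected control is admissible. ∎

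**Definition 3 (Radial State).** A state $(z_0,v_0)$ is radial if $z_0$ and $v_0$ are linearly dependent.

This covers players at rest and players moving toward or away from the target at any speed. We identify a radial state with a scalar state on its line. Projection onto that line shows that $\mathcal T$ and $p$ are those of the scalar system.

**Lemma 2.** *Let $\zeta=(z_0,v_0)$ be a scalar state.*

*(i) If $z_0>0$, then $c_\zeta-\rho$ has exactly one zero $t_1$. It is simple and depends continuously on $\zeta$. The function $F_\zeta=c_\zeta+\rho$ is either nonnegative, or negative exactly on a gap $(t_2,t_3)$ with $t_2>t_1$. The set $\mathcal T(\zeta)$ is $[t_1,\infty)$ minus the gap, and it is the closure of $\mathcal T^\circ(\zeta)$.*

*(ii) For $P\ge0$, we have $p(\zeta)\le P$ if and only if, for both signs,*

$$
2\exp\!\Big(\frac{\mu}{2}\big(P\pm(v_0+\mu z_0)\big)\Big)\le e^{\mu P}+1\pm\mu v_0. \tag{5}
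$$

*If $\zeta\neq0$, the time $p(\zeta)$ is attained by a control with values $\pm1$ and at most one switch.*

*Proof.* The functions $\rho-c_\zeta$ and $\rho+c_\zeta$ are strictly convex in $k$ and tend to $+\infty$. At $t=0$ the first is negative and the second is positive. Their sum is positive for $t>0$. This gives (i).

Part (ii) is the classical time-optimal solution [9]. Put $Z=v_0+\mu z_0$. A control parks $\zeta$ at time $P$ exactly when

$$
\int_0^P u\,dt=-Z,\qquad \int_0^P e^{\mu t}u\,dt=-v_0 .
$$

The first equation is solvable if and only if $|Z|\le P$. Subject to it, the second integral fills an interval. Since $e^{\mu t}$ is increasing, the ends of this interval are attained by the two controls with values $\pm1$ and a single switch, at $(P\pm Z)/2$. Evaluating them gives (5). Conversely, the sum of the two inequalities (5) implies $|Z|\le P$. At the least $P$, one of them is an equality. ∎

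Parking each coordinate with bound $1/\sqrt2$ shows that $p$ is finite for planar states as well.

### 3.2 Attacker's Feint

A weaker defender cannot force the attacker far from a chosen path. The idea of evading near a prescribed path is due to Chernous'ko [10], for simple motion. We need the following version for (1).

**Lemma 3.** *Fix an attacker control $\bar{\mathbf u}$ on $[0,T]$ and numbers $\varepsilon,d_0,V>0$. There is $d>0$ with the following property. If the initial separation is at least $d_0$ and the initial relative speed is at most $V$, then the attacker can keep the separation at least $d$ on $[0,T]$, while its state stays within $\varepsilon$ of the motion generated by $\bar{\mathbf u}$.*

The proof is deferred to Appendix A. The lemma lets the attacker move to an intermediate state, observe the defender, and only then choose when to arrive.

**Lemma 4.** *Suppose that the attacker can reach the normalized state $\xi'$ at time $t_0\ge0$. Suppose also that $\mathcal T^\circ(\xi')\not\subseteq\mathcal T(\eta')$ for every normalized state $\eta'$ that the defender can reach at time $t_0$. Then the attacker wins.*

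*Proof.* For each such $\eta'$, choose $T$ with

$$
\|c_{\xi'}(T)\|<\rho(T)<\|c_{\eta'}(T)\|.
$$

The constant control $\bar{\mathbf u}=-a\,c_{\xi'}(T)/\rho(T)$ has norm less than $a$ and takes the attacker from $\xi'$ to the target in time $T$. By continuity there are $\theta\in(0,T)$, $r>0$ and a neighborhood $U$ of $\eta'$ such that, during $[T-\theta,T]$, this motion stays within physical distance $r$ of the target and no defender starting in $U$ comes within $3r$ of the target.

A sufficiently small error in the attacker's state at time $T-\theta$ can be offset by adding a small constant to $\bar{\mathbf u}$. The attacker then still arrives at time $T$, and it stays within $2r$ of the target on this last interval.

Finitely many sets $U$ cover the defender's reachable set. The attacker applies Lemma 3 on $[0,t_0]$ to get close to $\xi'$. It selects a set $U$ containing the defender's state, applies Lemma 3 to the corresponding $\bar{\mathbf u}$ for a time $T-\theta$, and makes the final correction. Since there are finitely many choices, both the required accuracy and the resulting separation are uniform. ∎

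**Corollary 1.** *If the attacker does not win, then $\overline{\mathcal T^\circ(\xi)}\subseteq\mathcal T(\eta)$ and $p(\eta)\le p(\xi)$.*

*Proof.* The first claim is Lemma 4 with $t_0=0$, since $\mathcal T(\eta)$ is closed. For the second, take $t_0=p(\xi)$ and $\xi'=0$, so that $\mathcal T^\circ(\xi')=(0,\infty)$. Some state $\eta'$ reachable at time $t_0$ then satisfies $\|c_{\eta'}(t)\|\le\rho(t)$ for all $t>0$. As $\rho(t)=O(t^2)$ near zero, this forces $\eta'=0$. ∎

In each of the three types of dominance region in [1], the attacker arrives at a time when the defender could not be there. The parking condition describes another way to win: the attacker brakes close to the target and exploits the defender's remaining distance or speed.

### 3.3 Radial Initial States

For radial states, the two necessary conditions are also sufficient.

**Theorem 1.** *Let $b<a$ and let $\xi$ and $\eta$ be radial, possibly on different lines. The defender wins if*

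$$
\mathcal T(\xi)\subseteq\mathcal T(\eta)\qquad\text{and}\qquad p(\eta)\le p(\xi). \tag{6}
$$

*Otherwise the attacker wins.*

The defender's strategy comes from the next lemma. As in Pontryagin's direct method [11], it combines an open-loop term with a copy of the opponent's control. Here the copy is scaled about the target.

**Lemma 5.** *Let $\xi$ and $\eta$ be scalar states that satisfy (6), with $x(0)>0$. Then the defender has a scalar strategy under which $y(t)=0$ whenever $x(t)=0$.*

*Proof.* The case $\eta=0$ is trivial. Neither (6) nor the conclusion changes when $\eta$ is replaced by $-\eta$. By Lemma 2, we may therefore assume that $\eta$ is parked at a time $P\le p(\xi)$ by a control $\bar\beta$ equal to $-1$ on $[0,s)$ and to $+1$ on $[s,P)$, where $0\le s<P$. By (4), the resulting motion $\bar y$ is positive on $[s,P)$.

For $t<P$, let $\tau_D(t)$ be the last zero of the motion that follows $\bar y$ up to time $t$ and uses the control $-1$ afterwards. This function is constant on $[0,s]$, and for $t\ge s$ it is given by Lemma 2(i). Hence the zero is simple, $\tau_D$ is continuous, and

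$$
t<\tau_D(t)<P. \tag{7}
$$

As long as $x$ has remained positive, define $\tau_A(t)$ in the same way from the attacker's current state. It is continuous, and $x$ has no zero before $\tau_A(t)$.

*Case 1: $\tau_D(0)\le\tau_A(0)$.* The defender follows $\bar y$ until the first time $t_*<P$ at which $\tau_D=\tau_A$.

Suppose there is no such time. If $x$ had a first zero $T<P$, then $\tau_D(t)<\tau_A(t)\le T$ for all $t<T$. Letting $t\to T$ would contradict (7). So $x>0$ on $[0,P)$, and the defender parks and stays at the target.

Otherwise let $\tau=\tau_D(t_*)=\tau_A(t_*)$. If both players used $-1$ from $t_*$ on, they would arrive at time $\tau$ with negative velocities $-\sigma_A$ and $-\sigma_D$.

We claim that $\sigma_D\le\sigma_A$. If not, put $\nu=\sigma_A/\sigma_D<1$ and consider, from $t_*$ on, the admissible attacker control

$$
\nu\bar\beta-(1-\nu)\mathbf 1_{[t_*,\tau)} .
$$

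On $[t_*,\tau)$, the input of $x-\nu\bar y$ is $-(1-\nu)$, just as if both players used $-1$. So $x-\nu\bar y$ has zero position and velocity at time $\tau$, and it vanishes afterwards. The attacker therefore parks at time $P$ with a control of size $\nu<1$ on $(\tau,P)$. Lemma 1 gives $p(\xi)<P$, a contradiction.

Thus $\lambda=\sigma_D/\sigma_A\le1$, and from $t_*$ on the defender can play

$$
\beta=\lambda\alpha-(1-\lambda)\mathbf 1_{[t_*,\tau)}. \tag{8}
$$

The same computation gives $y=\lambda x$ from time $\tau$ on. Before that time, $x>0$.

*Case 2: $\tau_D(0)>\tau_A(0)$.* Let $t_1=\tau_A(0)$. Just before $\tau_D(0)$ we have $c_\eta>\rho$. These times exceed $t_1$, and by (6) they are not in $\mathcal T(\xi)$. So the attacker has a gap $(t_2,t_3)$ containing them. Replace $\eta$ by $-\eta$. Then $F_\eta(t')<0$ for some $t'\in(t_2,t_3)$.

The function $\Delta=c_\eta-c_\xi$ is affine in $k$. Since $t_1,t_2,t_3\in\mathcal T(\eta)$,

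$$
\Delta(t_1)\le0,\qquad \Delta\ge0\ \text{ on }[t_2,t_3].
$$

If $\Delta\equiv0$, the defender copies the attacker. Otherwise $\dot\Delta>0$.

The function $F_\xi\dot\Delta-\dot F_\xi\Delta$ is nonnegative at $t_2$ and nonpositive at $t_3$, so it vanishes at some $q\in[t_2,t_3]$. Put

$$
r=-\dot F_\xi(q)/\dot\Delta(q),\qquad \eta'=\xi+r(\eta-\xi).
$$

Then $F_{\eta'}=F_\xi+r\Delta$ has a double zero at $q$, and by strict convexity in $k$ it is positive elsewhere. Hence

$$
(r-1)\Delta(t')=F_{\eta'}(t')-F_\eta(t')>0,
$$

so $r>1$.

The double zero means that the control $+1$ parks $\eta'$ at time $q\le t_3\le p(\xi)$. Moreover, $c_{\eta'}(0)>0$ and

$$
c_{\eta'}(t_1)=\rho(t_1)+r\Delta(t_1)\le\rho(t_1).
$$

So Case 1 applies to $\eta'$, with $s=0$ and $P=q$, and gives a strategy $\beta'$ with motion $y'$. From $\eta$, the admissible strategy $\beta=(1-1/r)\alpha+\beta'/r$ produces $y=(1-1/r)x+y'/r$. This vanishes whenever $x$ does. ∎

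*Proof of Theorem 1.* If (6) fails, the attacker wins by Corollary 1 and Lemma 2(i). Suppose that (6) holds. However the attacker maneuvers, its normalized coordinate along $\mathbf x_{A0}$ is an admissible scalar motion that vanishes whenever the attacker is at the target. The defender stays on its own line and applies Lemma 5 to this coordinate. ∎

In particular, the outcome does not depend on the angle between the two lines. The defender gains nothing by starting between the attacker and the target.

**Corollary 2.** *Let $b<a$, let $\xi$ be radial and let $\eta$ be arbitrary. If (6) fails, the attacker wins. If (6) holds with $\sqrt2\,\eta$ in place of $\eta$, the defender wins.*

*Proof.* The first claim follows as above. For the second, each Cartesian coordinate of $\sqrt2\,\eta$ satisfies (6). Apply Lemma 5 in each coordinate with acceleration bound $b/\sqrt2$. ∎

### 3.4 General Initial States

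Let $t_1=\min\mathcal T(\xi)$. The attacker arrives at this time by using the constant unit control $e_A=-c_\xi(t_1)/\rho(t_1)$. Denote its normalized arrival velocity by $w_A$, and put

$$
\sigma_A=e_A\cdot w_A=\frac{d}{dt}\big(\rho-\|c_\xi\|\big)(t_1)\ge0 .
$$

We call $\xi$ *regular* if $\sigma_A>0$. This fails only when the target lies on the boundary of the attacker's MRR [1, Section 3.2]. Radial attacker states are regular.

We will use one identity repeatedly. Suppose that a constant unit control $e$ takes $\zeta$ to the target at time $\theta$ with velocity $w$. Continuing with $e$ gives $c_\zeta(\theta+s)+\rho(\theta+s)e=k(s)w+\rho(s)e$. Therefore, for $s\ge0$,

$$
\|c_\zeta(\theta+s)\|^2-\rho(\theta+s)^2
=\|k(s)w+\rho(s)e\|^2-2\rho(\theta+s)\big(k(s)\,e\cdot w+\rho(s)\big). \tag{9}
$$

**Lemma 6.** *Suppose that a control $\bar\beta$ takes $\eta$ to the target at time $t_1$ with velocity $Mw_A$, where $M$ is a matrix with $\|M\|\le1$. If $\|\bar\beta(t)+M(u-e_A)\|\le1$ for all $t<t_1$ and $\|u\|\le1$, then the defender wins.*

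*Proof.* The defender plays $\bar\beta+M(\alpha-e_A)$ before $t_1$ and $M\alpha$ afterwards. Before $t_1$, the input of $y-Mx$ is $\bar\beta-Me_A$, as if the players used $\bar\beta$ and $e_A$. So $y-Mx$ is parked at time $t_1$ and remains zero. The attacker cannot arrive earlier. ∎

We say that $\eta$ *passes the arrival-speed test* if some admissible control takes it to the target at time $t_1$ with speed at most $\|w_A\|$. This is a convex problem for one player.

**Theorem 2.** *Let $b<a$ and let $\xi$ be regular. If $\eta$ fails the arrival-speed test, the attacker wins. If $3\eta$ passes it, the defender wins. The factor $3$ cannot be replaced by a smaller constant.*

*Proof.* Suppose that the attacker does not win. Let $\xi_\theta$ be its state at time $t_1-\theta$ under $e_A$. By Lemma 4, the defender can reach at that time a state $\eta_\theta$ with

$$
\mathcal T^\circ(\xi_\theta)\subseteq\mathcal T(\eta_\theta). \tag{10}
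$$

Since $\sigma_A>0$, identity (9) gives $\theta+s\in\mathcal T^\circ(\xi_\theta)$ for small $s>0$. Hence $\theta\in\mathcal T(\eta_\theta)$. As $\theta\to0$, a subsequence of $\eta_\theta$ therefore converges to a state $(0,w)$ that is reachable at time $t_1$.

Take any $t$ with $\rho(t)/k(t)>\|w_A\|$. Then $t\in\mathcal T^\circ(\xi_\theta)$ for small $\theta$, and (10) gives $\|w\|\le\rho(t)/k(t)$ in the limit. Thus $\|w\|\le\|w_A\|$, and $\eta$ passes the test.

Next suppose that $3\eta$ passes with a control $\tilde\beta$. Its arrival velocity is $\tilde Mw_A$ for some matrix with $\|\tilde M\|\le1$. Lemma 6 applies with $\bar\beta=\tilde\beta/3$ and $M=\tilde M/3$.

For sharpness, take a small $t_1$ and scalar states $\xi$ and $\zeta$, placed on different lines. Let both arrive at time $t_1$ with velocity $-1$, under the controls $-1$ and $+1$ respectively. Then $\zeta$ passes the test. At $t=t_1+\kappa t_1^2$, with $0<\kappa<1$,

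$$
\frac{c_\xi(t)}{\rho(t)}\to1-2\kappa,\qquad \frac{c_\zeta(t)}{\rho(t)}\to-1-2\kappa\qquad(t_1\to0).
$$

Given $0<C<3$, choose $\kappa$ with $1+2\kappa>C$ and put $\eta=\zeta/C$. For small $t_1$ we have $t\in\mathcal T^\circ(\xi)\setminus\mathcal T(\eta)$. So the attacker wins although $C\eta$ passes the test. ∎

We next find nonradial states at which the first reaching time gives the exact barrier. Put

$$
\ell=\|c_\eta(t_1)\|/\rho(t_1),
$$

and assume $\ell>0$. Both isochrones pass through the target at time $t_1$ exactly when $\ell=1$. The state $\eta/\ell$ reaches the target at time $t_1$ under a constant unit control $e_D$. Let $w_D$ be its arrival velocity and put $\sigma_D=e_D\cdot w_D$. Consider the condition

$$
\sigma_A\|w_D\|^2\le\sigma_D\|w_A\|^2. \tag{11}
$$

**Theorem 3.** *Let $b<a$, let $\xi$ be regular and let $\ell>0$.*

*(i) If $\sigma_D\le\sigma_A$ and (11) holds, then the defender wins for $\ell\le1$ and the attacker wins for $\ell>1$.*

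*(ii) If (11) fails and $\ell=1$, then the attacker wins.*

*Proof.* (i) If $\ell>1$, then $t_1\in\overline{\mathcal T^\circ(\xi)}\setminus\mathcal T(\eta)$ and Corollary 1 applies.

Let $\ell\le1$. By the hypotheses, $\lambda=\sigma_D/\sigma_A$ lies in $[0,1]$. So the quadratic form

$$
Q(h)=\lambda\|h\|^2-\lambda^2(e_A\cdot h)^2
$$

is positive semidefinite. Let $n$ be a unit vector orthogonal to $e_D$. Condition (11) says that $(n\cdot w_D)^2\le Q(w_A)$. By the Cauchy–Schwarz inequality for $Q$, there is a linear form $\varphi$ with $\varphi^2\le Q$ and $\varphi(w_A)=n\cdot w_D$. Define

$$
Mh=\lambda(e_A\cdot h)e_D+\varphi(h)n .
$$

Then $Mw_A=w_D$ and $\|Mh\|^2\le\lambda\|h\|^2$. For $\|u\|\le1$,

$$
\|e_D+M(u-e_A)\|^2\le1+2\lambda e_A\cdot(u-e_A)+\lambda\|u-e_A\|^2=1+\lambda(\|u\|^2-1)\le1 .
$$

Lemma 6 now applies with the control $\ell e_D$ and the matrix $\ell M$.

(ii) Suppose that the attacker does not win, and take $\xi_\theta$ and $\eta_\theta$ as in (10). From $\eta_\theta$ the defender can still arrive at time $t_1$. Since $\ell=1$, the state $\eta_\theta$ must lie on the motion generated by $e_D$. So (9) applies to both players. With $s=\kappa\theta^2$, its right side for player $i$ is

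$$
\kappa\theta^4\big(\kappa\|w_i\|^2-\sigma_i\big)+o(\theta^4).
$$

By (10), every $\kappa\in(0,\sigma_A/\|w_A\|^2)$ then satisfies $\kappa\|w_D\|^2\le\sigma_D$. This implies (11). ∎

The hypotheses of (i) hold strictly if the defender is at rest away from the target and $e_A\cdot\mathbf v_{A0}>0$. Indeed, in that case $\|w_D\|=\sigma_D=k(t_1)<\sigma_A\le\|w_A\|$. They therefore hold on a nonempty open set of initial states, within which the barrier is exactly $\ell=1$.

**Remark 1.** Theorem 1 is false without radiality. Let the attacker be at rest, so that $\mathcal T(\xi)=[t_1,\infty)$. Choose $\eta$ so that a constant unit control $e$ takes it to the target at time $t_1$ with a small nonzero velocity $w\perp e$. The right side of (9) is at most $\rho(s)\big(2\|w\|^2-\rho(t_1)\big)\le0$, so $\mathcal T(\xi)\subseteq\mathcal T(\eta)$. For $w=0$ the defender would park at time $t_1<p(\xi)$, so Lemma 1 gives $p(\eta)<p(\xi)$ for small $w$. Thus (6) holds. But $\ell=1$ and $\sigma_D=0$, and the attacker wins by Theorem 3(ii).

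Our last condition depends only on the ratio of the acceleration bounds. Let $\mathbf x_{ic}(t)=\mathbf x_{i0}+k(t)\mathbf v_{i0}$ be the physical isochrone centers.

**Theorem 4.** *Fix arbitrary initial states and $\gamma>0$. If*

$$
\|\mathbf x_{Dc}(t)\|\le\gamma\|\mathbf x_{Ac}(t)\|\qquad\text{for all }t\ge0, \tag{12}
$$

*then for every $a>0$ and $b=\gamma a$ the defender can maintain $\|\mathbf x_D\|\le\gamma\|\mathbf x_A\|$ forever, and hence wins. If $\gamma<1$ and (12) fails, then the attacker wins for some $a>0$ and $b=\gamma a$.*

The proof is deferred to Appendix B. Condition (12) says that, at every time, the target lies on the defender's side of the Apollonius circle of the two isochrone centers. After squaring, it is a quadratic inequality in $k\in[0,1/\mu]$.

**Remark 2.** The assumption $b<a$ enters only through Lemma 3. All our sufficient conditions for the defender therefore remain valid in the setting $b>a$ of [1]. They guarantee that the target is guarded, but not that capture occurs at a positive distance from it.

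## 4 Numerical Example

Take $\mu=1$, $a=2$ and $b=1$. The attacker starts at rest at distance $0.2$ from the target, so $t_1\approx0.483$ and $p(\xi)\approx0.638$. The defender starts at distance $R$, in any direction, and heads toward the target with speed $v$.

The inclusion of arrival sets reads

$$
\max_{t\ge t_1}\big(vk(t)-\rho(t)\big)\le R\le vk(t_1)+\rho(t_1).
$$

The parking condition is (5) with $(z_0,v_0)=(R,-v)$ and $P=p(\xi)$. Table 1 evaluates these formulas.

**Table 1.** Ranges of the defender's initial distance $R$, rounded to three decimals.

| Speed $v$ | Defender can match every arrival time | Defender wins |
|---|---|---|
| 0 | [0, 0.100] | [0, 0.100] |
| 0.25 | [0, 0.196] | [0, 0.169] |
| 0.50 | [0.092, 0.292] | [0.092, 0.220] |
| 0.75 | [0.190, 0.387] | [0.190, 0.250] |
| 1 | [0.307, 0.483] | none |

Consider $v=0.5$ and $R=0.25$. The defender can arrive first, and the target is outside both players' MRRs, yet the attacker wins by a feint. For $v=1$, the defender needs time $\ln2>p(\xi)$ merely to stop, so it loses from every distance.

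## 5 Conclusion

We have shown that a weaker damped double integrator can guard a point target, but that reaching times do not tell when it can. For radial initial states, one further quantity, the parking time, gives the exact answer. For regular attacker states and arbitrary defender states, we obtained a test accurate to a factor of three, and the exact barrier on an open set. We also characterized the states from which the defender wins at every acceleration level with a given ratio.

Three questions remain open. (1) The full barrier for nonradial states is unknown, and Remark 1 shows that it requires further conditions. (2) The proofs use a common damping factor, so unequal damping needs a different argument. (3) The attacker's feint relies on Lemma 3, which does not cover equal acceleration bounds.

## Appendix A. Proof of Lemma 3

Piecewise constant controls of norm exactly $a$ are weakly dense among admissible controls, and weak convergence of controls gives uniform convergence of states. At the cost of an error $\varepsilon/2$, we may thus assume that $\bar{\mathbf u}=ae_j$ on the $j$th of $m$ intervals $I_j$, where each $e_j$ is a unit vector.

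Choose $\theta>0$ so that altering the control on a set of measure $2m\theta$ changes the state by at most $\varepsilon/2$. Put

$$
\mathbf q=\mathbf x_A-\mathbf x_D,\qquad g=a-b,\qquad C_j=\{w:\ \|w\|\le g,\ e_j\cdot w\ge g/2\}.
$$

On $[0,T]$ we have $\|\dot{\mathbf q}\|\le V':=V+(a+b)T$. Small positive constants $\delta<d_0$, $d<\delta$ and $h$ are chosen below, in that order.

*The strategy.* The attacker uses $\bar{\mathbf u}$ except during dodges. A dodge begins when $\|\mathbf q\|$ falls to $\delta$ at a time $t_0\in I_j$ with no dodge in progress. It lasts for a time $\theta$, or until $T$, and uses

$$
\mathbf u_A(t)=\mathbf u_D(t-h)+w,\qquad w\in C_j .
$$

Here $\mathbf u_D(t-h)$ is read as zero for $t<t_0+h$. This control is admissible and can be played in stages of length at most $h$.

During a dodge, the input of $\mathbf q$ is $w$ plus the delay term $\mathbf u_D(t-h)-\mathbf u_D(t)$. The integral of the delay term from $t_0$ has norm at most $bh$. Integration by parts in (3) shows that its contribution to $\mathbf q$, at any later time, has norm at most $bh/\mu$.

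*Separation.* Without the delay term,

$$
\mathbf q(t_0+s)=\mathbf q(t_0)+k(s)\dot{\mathbf q}(t_0)+\rho(s)w. \tag{13}
$$

The vectors $w$ for which (13) vanishes at some $s\in(0,\theta]$ form a smooth curve, which has zero area. Those for which its norm at $s=\theta$ is at most $2\delta$ form a disk of radius $2\delta/\rho(\theta)$. For small $\delta$, some $w\in C_j$ avoids both sets.

This choice also works for nearby values of $(\mathbf q(t_0),\dot{\mathbf q}(t_0))$, and the set $\{\|\mathbf q\|=\delta,\ \|\dot{\mathbf q}\|\le V'\}$ is compact. So there is $d\in(0,\delta)$ such that $w$ can always be chosen to make the norm of (13) at least $2d$ throughout and greater than $2\delta$ at $s=\theta$.

Take $h\le\mu d/b$. Then $\|\mathbf q\|\ge d$ during each dodge, and $\|\mathbf q\|>\delta$ at the end of each completed dodge. Hence $\|\mathbf q\|\ge d$ on $[0,T]$.

*Number of dodges.* Suppose that three consecutive dodges begin in the same interval $I_j$, at times $s_1<s_2<s_3$. On $[s_1,s_3]$, let $f$ be $e_j\cdot\mathbf q$ minus the contributions of the delay terms of the first two of these dodges. Then $|f(s_l)|\le3\delta$ for $l=1,2,3$.

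Both during and between the dodges, $\ddot f+\mu\dot f\ge g/2$. By (4), $d^2f/dk^2\ge g/2$. The values $k(s_l)$ are at least $\theta e^{-\mu T}$ apart, so comparing $f(s_2)$ with the chord gives

$$
6\delta\ge\tfrac14\,g\,\theta^2e^{-2\mu T}.
$$

This is false for small $\delta$. There are therefore at most $2m$ dodges, and the choice of $\theta$ gives the required accuracy. ∎

## Appendix B. Proof of Theorem 4

Suppose that (12) holds. In normalized variables, put $X=x+\dot x/\mu$ and $Y=y+\dot y/\mu$. Then

$$
\dot X=\alpha/\mu,\qquad \dot x=\mu(X-x),\qquad c_\xi=(1-\mu k)x_0+\mu kX_0,
$$

and likewise for the defender. The subscript $0$ denotes initial values. By homogeneity and continuity, (12) gives

$$
\|sy_0+s'Y_0\|\le\|sx_0+s'X_0\|\qquad\text{for all }s,s'\ge0. \tag{14}
$$

In particular, $\|y_0\|\le\|x_0\|$ and $\|Y_0\|\le\|X_0\|$.

*Case 1: $x_0\cdot X_0\le y_0\cdot Y_0$.* Expanding the squares shows that (14) also holds when $ss'<0$. So there is a matrix $M$ with $\|M\|\le1$, $Mx_0=y_0$ and $MX_0=Y_0$. The strategy $\beta=M\alpha$ gives $y=Mx$ at all times.

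*Case 2: $x_0\cdot X_0>y_0\cdot Y_0$.* Since $|y_0\cdot Y_0|\le\|x_0\|\|X_0\|$, there is a vector $z_0\neq x_0$ with

$$
\|z_0\|=\|x_0\|,\qquad z_0\cdot X_0=y_0\cdot Y_0 .
$$

Then $\|sy_0+s'Y_0\|\le\|sz_0+s'X_0\|$ for all real $s,s'$. So there is a matrix $M$ with $\|M\|\le1$, $Mz_0=y_0$ and $MX_0=Y_0$.

Consider an auxiliary player $z$ that obeys (2) and starts with $z=z_0$ and $z+\dot z/\mu=X_0$. It suffices to keep $\|z\|\le\|x\|$, because the defender can follow $y=Mz$.

Let $n=(x_0-z_0)/\|x_0-z_0\|$. Then $n\cdot X_0>0$ and $n\cdot(x_0+z_0)=0$. The auxiliary player uses $\alpha$ until the first time at which $n\cdot X=0$. Up to that time,

$$
z+\dot z/\mu=X,\qquad x-z=e^{-\mu t}(x_0-z_0).
$$

The function $f=n\cdot(x+z)$ satisfies $\dot f=\mu(2n\cdot X-f)$ and $f(0)=0$, so it is nonnegative. Hence $n\cdot x>0$ and $|n\cdot z|\le n\cdot x$. The components of $x$ and $z$ orthogonal to $n$ agree, so $\|z\|\le\|x\|$.

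If $n\cdot X$ reaches zero, let $M'$ multiply the $n$-component by the current value of $(n\cdot z)/(n\cdot x)$ and fix the orthogonal component. At that time $M'x=z$ and $M'X=X$, and $\|M'\|\le1$. From then on, the control $M'\alpha$ keeps $z=M'x$. This proves the first claim.

Finally, let $\gamma<1$ and suppose that (12) fails. By continuity it fails at some $t>0$. Choose $a$ with

$$
\|\mathbf x_{Ac}(t)\|<a\rho(t)<\|\mathbf x_{Dc}(t)\|/\gamma .
$$

Then $t\in\mathcal T^\circ(\xi)\setminus\mathcal T(\eta)$, and the attacker wins by Corollary 1. ∎
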